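# Logarithmic Minimax Lower Bounds for Wasserstein Distance Estimation in the Critical Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

On a support with covering numbers $O(r^{-2p})$, the plug-in estimator of $W_p(P,Q)$ from $N$ observations has error $O(N^{-1/(2p)}(\log N)^{1/p})$. The classical lower bound has no logarithm. We show that, in general, no estimator can remove it. For every $p\ge1$ and $d>2p$, we construct such a support in $[0,1]^d$ on which the minimax risk for the Euclidean distance $W_p$ is

$$N^{-1/(2p)}(\log N)^{1/p+o(1)}.$$

Every logarithmic exponent in $(0,1/p]$ occurs for some support.

For $p=1$, the parametric rate fails even on a Lipschitz image of the unit square. There is a rectifiable curve $\Gamma\subset\mathbb R^3$ such that the minimax risk on $[0,1]\times\Gamma$ is at least

$$N^{-1/2}(\log N)^{1/4-o(1)}.$$

Both lower bounds hold with one marginal known exactly. The supports are specially constructed and do not depend on $N$. The flat square with Euclidean cost is not covered.

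**Keywords.** Wasserstein distance; minimax estimation; critical dimension; bounded independence; rectifiable surfaces.

**MSC 2020.** Primary 62G05; Secondary 49Q22, 62C20.

## 1 Introduction

Let $X\subset\mathbb R^d$ be compact. We observe $N$ independent points from each of two laws $P,Q\in\mathcal P(X)$ and wish to estimate

$$W_p(P,Q):=\Big(\inf_{\pi\in\Pi(P,Q)}\int|x-y|^p\,d\pi(x,y)\Big)^{1/p},$$

where $|\cdot|$ is the Euclidean norm.

If the dimension of $X$ exceeds $2p$, the plug-in error comes from the finest scale visible in the sample. Niles-Weed and Rigollet [12] showed that in this regime no estimator gains more than a logarithmic factor. Liang [11] proved a related result for smooth densities. In the critical dimension $2p$, about $\log N$ scales contribute equally to the standard plug-in bound [6, 16].

A direct estimator can beat plug-in at a single scale, as it does for total variation [9] and for transport on trees [15]. It is therefore natural to ask whether the critical logarithm can be reduced or removed.

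Our starting point is Churilov [5], which studies whether the gains available on trees persist in Euclidean space. That paper leaves a logarithmic gap in the critical dimension (Theorem 2.3(ii)). It also records the plug-in rate $N^{-1/(2p)}(\log N)^{1/p}$ for thin supports with a critical dyadic profile (Proposition 11.4(ii)). We use none of its supercritical upper bounds. Kato and Wang [10, Theorem 3.2] determine the critical rate on a Euclidean ball, again only up to logarithms. We know of no earlier lower bound for the Euclidean distance that exceeds $N^{-1/(2p)}$ by an unbounded factor in the critical intrinsic dimension.

**Informal main theorem.** On some supports of critical dimension, no estimator improves the plug-in rate by any fixed power of $\log N$. On some Lipschitz images of the square, $W_1$ cannot be estimated at rate $N^{-1/2}$.

**Proof strategy and structural outputs.** The proof has three layers.

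(i) *A finite model.* We construct two priors on a finite Euclidean configuration. Their observation laws are within $e^{-j^2}$ in total variation, yet their transport costs differ by a fraction $j^{-o(1)}$ of the sampling noise.

(ii) *Nesting.* We place $K=(\log N)^{1-o(1)}$ levels of this model inside one another. All levels use the same probability mass, and their cost differences add.

(iii) *An anisotropic trade-off.* On a cylinder, a level that uses curve length $\sigma$ and slope $\delta$ along the axis contributes about $\sqrt{\sigma\delta/N}$. Lengths add, whereas slopes add in squares. Taking $\sigma\approx K^{-1}$ and $\delta\approx K^{-1/2}$ gives $K^{1/4}N^{-1/2}$ in total.

Scalar moment matching, as in [4, 9], would lose about $K^{-1/2}$ at each level. That would halve the exponent in the first result and erase the second. This is the reason for layer (i).

Several ideas come from elsewhere. Amplifying indistinguishability by composition is familiar from complexity theory [3]. Our lattice gadget is related to the Ruzsa–Szemerédi graphs of Fischer et al. [7]. The stopping argument is that of Ajtai, Komlós and Tusnády [1], and treating two coordinates differently is a theme of the matching theorems in [14].

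**Organization of the paper.** Section 2 states the results. Sections 3 to 5 build the finite model. Section 6 constructs the supports and the experiments. Sections 7 and 8 prove the two theorems.

## 2 Main theorems and structural results

Let $\mathcal N(X,r)$ be the least number of closed balls $\mathbb B(x,r)$ covering $X$. Define

$$\mathfrak M_{N,p}(X):=\inf_{\widehat W}\sup_{P,Q\in\mathcal P(X)}\mathbb E|\widehat W-W_p(P,Q)|.$$

When $Q$ is known and only $P$ is sampled, define

$$\mathfrak M^{\to}_{N,p}(Q):=\inf_{\widehat W}\ \sup_{Q/2\le P\le3Q/2}\mathbb E|\widehat W-W_p(P,Q)|.$$

Observations from a known law can be simulated. Hence, for $Q\in\mathcal P(X)$, the second risk is at most the first. It also bounds from below the risk for any two sample sizes whose minimum is $N$.

### 2.1 Previously known minimax envelopes

**Theorem 2.1** (Known envelopes). *The following bounds hold for $N\ge2$.*

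*(i) If $X\subset[0,1]^d$, then*

$$\mathfrak M_{N,p}(X)^p\lesssim_{d,p}N^{-1/2}\sum_{0\le i\le\log_2N}2^{-ip}\sqrt{\mathcal N(X,2^{-i})}.$$

*(ii) If $X$ is a Lipschitz image of $[0,1]^2$, then $\mathfrak M_{N,1}(X)\lesssim_X\sqrt{\log N/N}$.*

*(iii) If $X$ has at least two points, then $\mathfrak M_{N,p}(X)\gtrsim_{X,p}N^{-1/(2p)}$.*

*Proof.* The upper bounds use the plug-in estimator. Part (i) follows from the dyadic transport bound of [16] and Cauchy–Schwarz. For (ii), lift the measures to the square, where $\mathbb EW_1(P_N,P)\lesssim\sqrt{\log N/N}$ for every $P$ [2, 13]. Part (iii) is the two-point bound. $\square$

### 2.2 Main results

**Theorem 2.2** (Exact logarithmic exponents). *Let $p\ge1$, $d>2p$ and $0<\gamma\le1$. There are a compact set $X\subset[0,1]^d$ and a law $Q\in\mathcal P(X)$ such that $\mathcal N(X,r)\le Cr^{-2p}$ for $0<r\le1$, and both $\mathfrak M_{N,p}(X)$ and $\mathfrak M^\to_{N,p}(Q)$ equal*

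$$N^{-1/(2p)}(\log N)^{\gamma/p+o(1)}\qquad(N\to\infty).$$

For $\gamma=1$, this matches the exponent that Theorem 2.1(i) gives for every set with these covering numbers.

**Theorem 2.3** (Failure of the parametric rate on a Lipschitz surface). *There are a rectifiable curve $\Gamma\subset\mathbb R^3$ and a law $Q$ on $\mathcal S:=[0,1]\times\Gamma\subset\mathbb R^4$ such that*

$$N^{-1/2}(\log N)^{1/4-o(1)}\le\mathfrak M^\to_{N,1}(Q)\le\mathfrak M_{N,1}(\mathcal S)\lesssim N^{-1/2}(\log N)^{1/2}.$$

Here a rectifiable curve is a Lipschitz image of $[0,1]$.

**Corollary 2.4** (Lipschitz costs on the square). *There is a Lipschitz pseudometric $c$ on $[0,1]^2$ whose optimal transport cost has minimax absolute risk at least $N^{-1/2}(\log N)^{1/4-o(1)}$.*

*Proof.* Let $\Phi:[0,1]^2\to\mathcal S$ be a Lipschitz surjection and put $c(x,y)=|\Phi(x)-\Phi(y)|$. A Borel right inverse of $\Phi$ lifts the observations to the square and preserves transport costs. Apply Theorem 2.3. $\square$

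Thus the logarithm in the critical bound for general Lipschitz costs [8] cannot be removed entirely by any estimator.

### 2.3 Proof architecture

Both theorems rest on one finite statement. A *cell* is a triple $e=(x,z,y)$ of consecutive points of $\mathbb Z^d$ on an axis-parallel line. Put

$$\psi_e:=2\delta_z-\delta_x-\delta_y.$$

Let $Z\subset\mathbb Z^d$ be finite and connected under nearest-neighbor adjacency. Call $f:Z\to\mathbb R$ *slow* if its values at neighbors differ by at most $1$. For a signed measure $\nu$ of total mass zero, set

$$\|\nu\|_Z:=\sup_{f\text{ slow}}\langle f,\nu\rangle.$$

By linear programming duality, $\|\nu\|_Z$ is the least mass of a positive measure $\varphi$ on neighboring pairs whose marginals satisfy $\varphi_1-\varphi_2=\nu$. The word *Lipschitz* always refers to Euclidean distance.

**Proposition 2.5** (Finite hard model). *Fix $p\ge1$ and $d>2p$. There is a nondecreasing sequence $B_j\to\infty$, with $B_j=j^{o(1)}$ and $B_1$ as large as desired, for which the following holds. For each $j\ge1$, writing $B=B_j$, there are:*

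- *a finite connected set $Z\subset\mathbb Z^d$ containing $0$, and $M$ disjoint cells in $Z$, called switches;*
- *a signed measure $\omega$ on $Z$ of total mass zero;*
- *numbers $0\le A\le BM$, $g\ge M/B$ and $1\le R\le(BM)^{1/(2p)}$;*
- *positive integers $\Theta,\Delta_0,\dots,\Delta_\Theta$ such that $T:=\Theta+\sum_u\Delta_u$ is a power of two, $T\le B\Theta$ and $MT\le e^B$;*
- *two laws $\Pi_0,\Pi_1$ for a sequence of patterns $a^1,\dots,a^\Theta\in\{0,1\}^M$.*

*Write $\nu_a:=\omega+\sum_ea_e\psi_e$ and $|a|:=\sum_ea_e$. Then:*

*(a) $Z\subset\mathbb B(0,R)$, and $\mathcal N(Z,r)\le(R/r)^{2p}$ for $1/4\le r\le R$.*

*(b) Under $\Pi_0$, $\|\nu_{a^u}\|_Z\le A+2|a^u|$ for every $u$.*

*(c) Under $\Pi_1$, there are $1$-Lipschitz functions $f^1,\dots,f^\Theta$ on $Z$, vanishing at $0$, with*

$$\langle f^u,\nu_{a^u}\rangle=A+2|a^u|+g.$$

*Moreover, $\|f^{u+1}-f^u\|_\infty\le\Delta_u$ for $0\le u\le\Theta$, where $f^0=f^{\Theta+1}=0$.*

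*(d) For each $u$, $\mathbb E|a^u|$ is the same under both laws.*

*(e) Suppose that the bits $a_e^u$ are observed through independent, possibly different, channels. If the two output laws of each channel are within $1/B$ in total variation, then the observation laws under $\Pi_0$ and $\Pi_1$ are within $e^{-j^2}$.*

Since $\|\psi_e\|_Z\le2$, comparison with a pattern satisfying (b) gives, for every $a$,

$$\|\nu_a\|_Z\le A+4M\le5BM.\tag{2.1}$$

## 3 An exact three-point Euclidean model

For a cell $e=(x,z,y)$, put $\partial_ef:=|f(y)-f(x)|$. Say that $f$ is *tight* on $e$ if $f(x)=f(y)=f(z)-1$. In that case $\langle f,\psi_e\rangle=2$. For every slow $f$,

$$\langle f,\psi_e\rangle=2\big(f(z)-\min\{f(x),f(y)\}\big)-\partial_ef\le2-\partial_ef.\tag{3.1}$$

Thus $\psi_e$ penalizes a difference of potential between the ends of the cell. A chain of cells with known weights acts as a wire, and a cell with an unknown weight acts as a switch.

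**Definition 3.1** (Circuits). A *circuit* has a number $I>0$ and even integers $L\ge0$, $U>0$ and $\ell$. With $V:=L+U$, they satisfy $V\le\ell\le60V$. The circuit consists of:

- a connected set $Z\subset\mathbb Z^d\cap([-\ell,\ell]^{d-1}\times[0,\ell])$ containing the *terminals* $0$ and $\ell e_d$;
- $M$ disjoint cells in $Z$, the *switches*;
- further cells in $Z$, the *wire cells*, with weights $c_e>0$.

A pattern $a\in\{0,1\}^M$ *conducts* if every slow $f$ satisfies

$$I\big(f(\ell e_d)-f(0)-L\big)\le\mathcal D_a(f):=\sum_{\text{switches}}a_e\,\partial_ef+\sum_{\text{wire cells}}c_e\,\partial_ef.\tag{3.2}$$

A *potential of voltage $v$* for $a$ is a $1$-Lipschitz function $f$ on $Z$ that is tight on all wire cells and on all switches with $a_e=1$, and that satisfies

$$|f(x)|\le x_d,\qquad|v-f(x)|\le\ell-x_d\qquad(x\in Z).\tag{3.3}$$

In particular, $f(0)=0$ and $f(\ell e_d)=v$.

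**Lemma 3.2** (Exact cost separation). *For a circuit, put*

$$\omega:=I(\delta_{\ell e_d}-\delta_0)+\sum_{\text{wire cells}}c_e\psi_e,\qquad A:=IL+2\sum_{\text{wire cells}}c_e.$$

*If $a$ conducts, then $\|\nu_a\|_Z\le A+2|a|$. If $f$ is a potential of voltage $V$ for $a$, then $\langle f,\nu_a\rangle=A+2|a|+IU$.*

*Proof.* For the first claim, sum (3.1) with the weights $a_e$ and $c_e$, and add (3.2). The second follows from tightness. $\square$

The *basic circuit* is the single switch $(0,e_d,2e_d)$, with $I=1$, $L=0$ and $U=\ell=2$. The pattern $a=1$ conducts and has the potential $(0,1,0)$, of voltage $L$. The pattern $a=0$ has that potential and also $(0,1,2)$, of voltage $V$.

## 4 A switching gate and its Euclidean realization

Fix an integer $k\ge2$. We combine circuits so that any $k$ groups of them reveal nothing about the state of the combination. The loss in cost separation per switch will be an absolute constant, independent of $k$.

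### 4.1 The abstract gate

**Lemma 4.1** (Two families of words). *For some $n\ge2$, there are sets $\mathcal A_0,\mathcal A_1\subset\{0,1\}^n$, each carrying a law under which any $k$ coordinates are independent fair bits, such that*

$$\#\{\iota:\beta_\iota=0,\ \beta'_\iota=1\}\ge n/8\qquad(\beta\in\mathcal A_0,\ \beta'\in\mathcal A_1).$$

*Proof.* By Carathéodory's theorem, some law with at most $(n+1)^k$ atoms has the same moments up to order $k$ as the uniform law. Translate it modulo $2$ by two independent uniform words. For each pair of atoms, the displayed count is $\mathrm{Bin}(n,1/4)$. By Hoeffding's inequality, some pair fails with probability at most $(n+1)^{2k}e^{-n/32}$. This is less than $1$ for large $n$. $\square$

Let $\mathcal X:=\{0,\dots,n-1\}^n$. The *gate* is a directed graph. Its vertices are $\mathsf{in}$, $\mathsf{out}$, the pairs $(\rho,x)$ with $0\le\rho<16n$ and $x\in\{0,\dots,n\}^n$, and the pairs $(16n,x)$ with $x\in\mathcal X$. It has two kinds of edges.

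- *Circuit edges of direction $\iota$* go from $(\rho,x)$ to $(\rho,x+e_\iota)$, whenever $\rho<16n$ and both are vertices.
- *Gaps* go from $\mathsf{in}$ to $(0,x)$, from $(16n,x)$ to $\mathsf{out}$, and from $(\rho,x+\mathbf 1-\beta)$ to $(\rho+1,x)$. Here $x\in\mathcal X$, $\rho<16n$ and $\beta\in\mathcal A_0$.

The number $D=16n^3(n+1)^{n-1}$ of circuit edges satisfies

$$n^{n+2}\le D\le44\,n^{n+2}.\tag{4.1}$$

Given circuit parameters $L,U,V$, put

$$L':=18n^2V,\qquad U':=n^2U,\qquad V':=L'+U'.$$

Define

$$F_0(\mathsf{in})=0,\qquad F_0(\rho,x)=(n+\rho)nV+L|x|_1,\qquad F_0(\mathsf{out})=L'.$$

The *length* of a gap is the increment of $F_0$ along it. This is an even integer, at most $V'$. It is at least $n^2U$ for gaps meeting $\mathsf{in}$ or $\mathsf{out}$, and at least $nU$ for the others. Along each circuit edge, $F_0$ increases by $L$.

**Lemma 4.2** (Routes and obstructions).

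*(i) For $\beta\in\mathcal A_0$, there are $n^n$ simple paths from $\mathsf{in}$ to $\mathsf{out}$ that share no circuit edge and use only directions with $\beta_\iota=0$. Each has length $L'$ when circuit edges are given length $L$.*

*(ii) For $\beta\in\mathcal A_1$, there is a function $F_\beta$ with values in $[0,V']$, equal to $0$ at $\mathsf{in}$ and $V'$ at $\mathsf{out}$. It increases by $L+\beta_\iota U$ along circuit edges of direction $\iota$. Its increment along each gap lies between $0$ and the length of the gap.*

*Proof.* (i) Fix $x\in\mathcal X$. In each layer, go from $(\rho,x)$ to $(\rho,x+\mathbf 1-\beta)$, taking the directions in increasing order. Then take the gap to $(\rho+1,x)$. Any circuit edge of this path determines $x$. The lengths telescope to $F_0(\mathsf{out})$.

(ii) Let $F_\beta=F_0+G$, where

$$G(\mathsf{in})=0,\qquad G(\rho,x)=U\big(\langle\beta,x\rangle+\rho n/8-n^2\big),\qquad G(\mathsf{out})=n^2U.$$

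On gaps meeting $\mathsf{in}$ or $\mathsf{out}$, the increment of $G$ lies in $[-n^2U,0]$. On the other gaps it lies in $[-nU,0]$, by Lemma 4.1. The remaining claims follow directly from the formulas. $\square$

### 4.2 Realization in the lattice

Let $E$ and $E'$ be the numbers of edges and vertices of the gate, and put $\kappa:=E+E'+2$.

**Proposition 4.3** (Composition). *Let $d\ge3$, let $\mathcal C$ be a circuit, and let $\Lambda\ge1$ be an integer. There is a circuit $\mathcal C^+$ made of $\kappa\Lambda^d$ gates, with a translate of $\mathcal C$ on each circuit edge, whose parameters are*

$$M^+=\kappa\Lambda^dDM,\quad I^+=n^n\Lambda^{d-1}I,\quad L^+=\kappa\Lambda L',\quad U^+=\kappa\Lambda U',\quad\ell^+=60V^+.$$

*Its new points lie on at most $C(k,\Lambda,d)$ segments of length at most $\ell^+$. Its new wire cells have weight $I^+$. Moreover:*

*(i) Suppose that each gate has a word $\beta\in\mathcal A_0$, and that its copies of $\mathcal C$ in directions with $\beta_\iota=0$ conduct. Then $\mathcal C^+$ conducts.*

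*(ii) Potentials of voltage $L$ on all copies yield a potential of voltage $L^+$.*

*(iii) Suppose that each gate has a word $\beta\in\mathcal A_1$. Potentials of voltage $L+\beta_\iota U$ on its copies of direction $\iota$ yield a potential of voltage $V^+$.*

*In (ii) and (iii), each given potential is changed only by an additive constant. These constants and the values at the new points depend only on the words.*

*Proof.* Put $H:=10V'$ and note that $\ell\le V'$. Write $[y,v;t]$ for the point $H(ye_1+ve_2+te_d)$. Height means the last coordinate.

*One gate.* Number the edges $1,\dots,E$ and the vertices $1,\dots,E'$. Edge $y$ receives a *device* with lower terminal $[y,0;0]$. For a circuit edge, the device is a translate of $\mathcal C$. For a gap, it is a vertical segment of the gap's length.

Join the lower terminal to $[y,0;-1]$ and the upper terminal to $[y,0;1]$ by vertical wires. These two wires and the device form a *post*.

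Vertex $v$ receives a wire from $[0,v;0]$ to $[E,v;0]$. If edge $y$ goes from $v$ to $v'$, add the wires

$$[y,0;-1]\to[y,v;-1]\to[y,v;0],\qquad[y,0;1]\to[y,v';1]\to[y,v';0].$$

Add the same wires for $y=0$, $v=\mathsf{in}$ and $v'=\mathsf{out}$, and extend them from $[0,0;\pm1]$ to $[0,0;\pm2]$.

*One slab.* Translate the gate by the vectors of $\kappa H\{0,\dots,\Lambda-1\}^{d-1}\times\{0\}$. Join adjacent ends at height $2H$ by horizontal wires, and do the same at height $-2H$. Add wires from $[0,0;\pm2]$ to $[0,0;\pm3]$. The last two points are the terminals of the slab.

*The stack.* Stack $\kappa\Lambda$ slabs, terminal to terminal, with the lowest terminal at $0$. Let $Z^+$ consist of all lattice points of the devices and wires. The wires have endpoints and corners in $2\mathbb Z^d$, so they split into cells. Give these cells weight $I^+$. The height of the stack is $6H\kappa\Lambda=\ell^+$, and its horizontal coordinates lie in $[-\ell^+,\ell^+]$.

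Within a slab, call the wires belonging to one vertex a *conductor*. All copies of $\mathsf{in}$ share one conductor, as do all copies of $\mathsf{out}$.

*Proof of (i).* Lemma 4.2 gives $n^n\Lambda^{d-1}$ paths through each slab. Let $f$ be slow. Its increment along a gap is at most the length of the gap, and each path meets each conductor at most once. Hence, for each path,

$$f(\text{top})-f(\text{bottom})-L'\le I^{-1}\sum_{\text{copies on the path}}\mathcal D_a(f)+\sum_{\text{new cells of the slab}}\partial_ef.$$

Multiply by $I$ and sum over paths and slabs. No copy is used twice, so (3.2) follows for $\mathcal C^+$.

*Proof of (ii) and (iii).* In each gate use $F_0$ or $F_\beta$, respectively. On a conductor, give $f$ the value of its vertex at points of $2\mathbb Z^d$, and that value plus $1$ at the other points. Interpolate linearly along gaps. On each copy of $\mathcal C$, add the value at the lower terminal to the given potential. All required cells are tight, and all values in the slab lie in $[-V',2V']$.

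There are three cases in the Lipschitz condition.

- For two points on one conductor, the values differ by at most $1$.
- For two points in one device, the condition holds by construction. For any other pair on one post, the values differ by at most the difference in height. This follows from (3.3) or from the bound on gap increments.
- Every other pair is at distance at least $H-2V'\ge3V'$. Indeed, the wires run along edges of $H\mathbb Z^d$, and edges used by different conductors meet only at the center of a post. Each device lies within sup-distance $V'$ of the center of its post.

Apart from the two outermost wires, all points are at vertical distance at least $H$ from both terminals. Thus the slab satisfies the analogue of (3.3).

Finally, add constants so that the potentials agree at common terminals. By (3.3), values in different slabs differ by at most the difference in height. The stacked function is therefore $1$-Lipschitz and satisfies (3.3). $\square$

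## 5 Iteration and the finite hard model

This section proves Proposition 2.5. Note that $d>2p$ implies $d\ge3$. Constants $C_k$ may depend on $k,d,p$.

Choose $\Lambda$ so large that

$$\Lambda^d\ge\Xi^{2p},\qquad\Xi:=1140\,n^2\kappa\Lambda.$$

Let $\mathcal C_0$ be the basic circuit and put $\mathcal C_{i+1}:=\mathcal C_i^+$. We use $\mathcal C_J$, where $J:=\lceil2\log(j+1)/\log k\rceil$. In this section only, subscripts on circuit parameters denote the depth $i$.

### 5.1 Cost and covering numbers

Proposition 4.3 and (4.1) give

$$2\cdot44^{-i}\le\frac{I_iU_i}{M_i}\le2,\qquad V_i\le19^iU_i,\qquad2\ell_i\le\ell_{i+1}\le\Xi\ell_i,\qquad M_i\ge(\ell_i/2)^{2p}.$$

Take $M=M_J$, take $\omega$ and $A$ from Lemma 3.2, and put $g:=I_JU_J$. Then $g\ge44^{-J}M$. There are $M/M_i$ circuits of depth $i$, and each adds wire weight at most $C_kI_i\ell_i$. Therefore

$$A\le C_k19^JM.$$

Let $1/4\le r\le\ell_J$. Let $i$ be the largest index with $\ell_i\le r$, or $i=0$ if there is none. Cover the circuits of depth $i$ and the segments added later. This gives

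$$\mathcal N(Z,r)\le C_k\Big(\frac M{M_i}+\sum_{i'>i}\frac M{M_{i'}}\frac{\ell_{i'}}r\Big)\le C_kMr^{-2p}.$$

Since $Z\subset\mathbb B(0,\sqrt d\,\ell_J)$, part (a) holds with $R=C_kM^{1/(2p)}$.

### 5.2 The priors

For $b\in\{0,1\}$, we define a random *sequence of type $b$*, consisting of $\Xi^i$ patterns for $\mathcal C_i$. At depth $0$ it is the single pattern $a=1-b$.

At depth $i+1$, each gate independently draws one word $\beta$ from the law on $\mathcal A_b$. Each of its copies of $\mathcal C_i$ in direction $\iota$ then concatenates $\Xi$ sequences of type $\beta_\iota$. Given the words, all these sequences are independent.

Let $\Pi_b$ be the law at depth $J$, so that $\Theta=\Xi^J$. Each $\beta_\iota$ is a fair bit under both laws, which proves (d).

For $u\ge1$, let $\Xi^{i(u)}$ be the largest power of $\Xi$ dividing $u$. Induction using Proposition 4.3 gives two facts.

- Every pattern in a sequence of type $0$ conducts.
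- For a sequence of type $b$ and either voltage $v\in\{L_i,L_i+bU_i\}$, the patterns have potentials $f^u$ of voltage $v$ with $\|f^{u+1}-f^u\|_\infty\le2\ell_{i(u)}$.

For the last bound, the words at depth $i+1$ stay fixed throughout the sequence. Hence only the potentials inside the copies of $\mathcal C_i$ change. At a concatenation point they change by at most $2\ell_i$, by (3.3). Elsewhere the induction hypothesis applies.

Take $\Delta_u=4\Xi^{i(u)}$ for $0<u<\Theta$, and $\Delta_0=\Delta_\Theta=2\Theta$. Increase $\Delta_\Theta$ until $T$ is a power of two. Then $T\le(8J+10)\Theta$, and Lemma 3.2 gives (b) and (c).

### 5.3 Indistinguishability

Suppose that the two output laws of each channel are within $\tau$. Let $\tau_i$ be the largest possible total variation distance between the observation laws of the two types at depth $i$. Thus $\tau_0\le\tau$.

Consider one gate at depth $i+1$. Let $\mathsf P_\iota^b$ be the law of all observations in direction $\iota$, given $\beta_\iota=b$. It is a product of at most $D\Xi$ laws from depth $i$. Hence $\mathsf P_\iota^1-\mathsf P_\iota^0$ has variation norm at most $2D\Xi\tau_i$. The observation law of the gate is

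$$\mathbb E_\beta\bigotimes_{\iota=1}^n\big(\mathsf P^0_\iota+\beta_\iota(\mathsf P^1_\iota-\mathsf P^0_\iota)\big).$$

Expand the product. By Lemma 4.1, terms involving at most $k$ of the $\beta_\iota$ agree for the two types. If $2D\Xi\tau_i\le1$, summing over gates gives

$$\tau_{i+1}\le\kappa\Lambda^d2^n(2D\Xi\tau_i)^{k+1}\le C_k\tau_i^{k+1}.$$

For a sufficiently small $\tau=\tau(k,d,p)\le e^{-1}$, it follows that $\tau_{i+1}\le\tau_i^k$. Therefore $\tau_J\le e^{-k^J}\le e^{-j^2}$.

We also have $\log(MT)\le C_kJ$. All requirements of Proposition 2.5 now hold with

$$B=C_k44^J\le44\,C_k(j+1)^{2\log44/\log k}.$$

Minimizing over $k$ gives $B_j=j^{o(1)}$. The requirements survive an increase of $B_j$. We may therefore make the sequence nondecreasing and unbounded, with $B_1$ as large as desired. $\square$

## 6 Nested supports and known-reference experiments

From now on, the subscript $j$ refers to the $j$th model of Proposition 2.5. Put

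$$\varepsilon_j:=B_j^{-3},\qquad q_j:=\lceil e^{B_j}\rceil.$$

### 6.1 The supports

There is one *site* of level $0$, the origin. Near each site $z$ of level $j-1$, place the $q_j^d$ *copies*

$$\mathsf g=c_{\mathsf g}+h_jZ_j,\qquad c_{\mathsf g}\in z+10R_jh_j\{1,\dots,q_j\}^d.$$

The *domain* of $\mathsf g$ is $\mathbb B(c_{\mathsf g},3R_jh_j)$. The domains near $z$ are disjoint and avoid $z$. The sites of level $j$ are the points of the switches in these copies.

The numbers of copies and sites satisfy $G_j=S_{j-1}q_j^d$ and $S_j=3M_jG_j$, with $S_0=1$. Let $X_j$ be the union of the copies of level $j$, and let $X$ be the closure of $\bigcup_jX_j$.

We choose the scales $h_j$ in one of two ways.

- **Case I.** $G_j(R_jh_j)^{2p}=\sigma_j^2$, where $\sigma_j=j^{\gamma-1}$.
- **Case II.** $p=1$, $d=3$ and $G_jR_j^2h_j=\sigma_j$, where $\sigma_j=1/(j\log^2(j+2))$.

In both cases $\sigma_j$ is nonincreasing. Using $R_{j-1}^{2p}\le B_jM_{j-1}$, we obtain for $j\ge2$

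$$q_jR_jh_j\le B_jq_j^{-c}h_{j-1},$$

with $c=d/(2p)-1$ in Case I and $c=2$ in Case II. Taking $B_1$ large therefore ensures that

$$\text{all level-}j\text{ domains near }z\text{ lie in }\mathbb B(z,\varepsilon_{j-1}h_{j-1}/2),\qquad h_{j-1}\ge20T_jh_j.\tag{6.1}$$

In particular, $X$ is compact. Also, $|X_j|$ and $1/h_j$ are at most $e^{CjB_j}$.

Choose a descending chain of sites uniformly at random, and let $\mu$ be the law of its limit. For a site $z$ of level $j$, the ball $\mathbb B(z,\varepsilon_jh_j/2)$ has $\mu$-mass $1/S_j$. Let $\mu_z$ be $\mu$ conditioned on this ball. Put

$$Q_0:=\tfrac12\mu+\tfrac12\sum_{j\ge1}2^{-j}\,\mathrm{Unif}(X_j).$$

For a copy $\mathsf g$ and a pattern $a$, let $\nu_{\mathsf g,a}$ be the image of $\nu_a$ on $\mathsf g$. Define $\tilde\nu_{\mathsf g,a}$ by replacing each $\delta_z$ by $\mu_z$ in the switch terms $a_e\psi_e$. The image of $\omega$ is left unchanged.

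Given $N$, let $K$ be the largest integer with $KB_K\le c_0\log N$. Here $c_0>0$ is small enough that each quantity of size $e^{O(KB_K)}$ below is at most $N^{1/10}$. Then

$$K=(\log N)^{1-o(1)},\qquad B_K=(\log N)^{o(1)}.$$

We take $N$ large and use only the levels $K/2<j\le K$. In sums over copies, $j$ denotes the level of the copy.

### 6.2 Transport plans and test functions

**Lemma 6.1** (Upper bound on the cost). *Let $0<\alpha_j\le N^{-1/3}$. Assign patterns to any subset of the copies in use, and put $P=Q_0+\sum_{\mathsf g}\alpha_j\tilde\nu_{\mathsf g,a}$. Then $P$ is a probability measure, $Q_0/2\le P\le3Q_0/2$, and*

$$W_p^p(P,Q_0)\le\sum_{\mathsf g}\alpha_jh_j^p\big(\|\nu_a\|_{Z_j}+4\varepsilon_jM_j\big).$$

*Proof.* For each copy, take an optimal nearest-neighbor flow for $\nu_a$, scaled by $h_j$. For each switch $(x,z,y)$ with $a_e=1$, add

$$2\mu_z\otimes\delta_z+\delta_x\otimes\mu_x+\delta_y\otimes\mu_y.$$

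These additions have total mass at most $4M_j$ and move distances at most $\varepsilon_jh_j$.

Multiply by $\alpha_j$ and sum. We obtain a positive measure $\varphi$ with $\varphi_1-\varphi_2=P-Q_0$ and with at most the stated cost. By (2.1), both marginals are bounded by $N^{-1/3}e^{O(KB_K)}Q_0\le Q_0/2$. Leaving the mass $Q_0-\varphi_2$ in place completes $\varphi$ to a coupling. $\square$

A function on $\mathbb R^d$ is *adapted to $\mathsf g$* if it is $1$-Lipschitz, vanishes outside the domain of $\mathsf g$, and is constant on each ball $\mathbb B(z,\varepsilon_jh_j/2)$ with $z\in\mathsf g$. The adapted functions form a convex set containing $0$.

Let $f$ be $1$-Lipschitz on $Z_j$ with $f(0)=0$. Prescribe the value $(1-\varepsilon_j)h_jf(x)$ on the small ball around $c_{\mathsf g}+h_jx$, and the value $0$ outside the domain. These data are $1$-Lipschitz. Let $\mathcal E_{\mathsf g}f$ be the average of their largest and smallest $1$-Lipschitz extensions. It is adapted, and McShane's formulas give

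$$\mathcal E_{\mathsf g}0=0,\qquad\|\mathcal E_{\mathsf g}f-\mathcal E_{\mathsf g}f'\|_\infty\le h_j\|f-f'\|_\infty.\tag{6.2}$$

**Lemma 6.2** (Addition across levels). *Let $v_{\mathsf g}$ be adapted to $\mathsf g$ for each copy in use. Put $t_j:=((1-\varepsilon_j)h_j)^{p-1}$ and $F:=\sum_{\mathsf g}t_jv_{\mathsf g}$. Then $|F(x)-F(y)|\le|x-y|^p$ on $X$, and on all of $\mathbb R^d$ if $p=1$. Moreover,*

$$\langle F,\tilde\nu_{\mathsf g,a}\rangle\ge t_j\langle v_{\mathsf g},\nu_{\mathsf g,a}\rangle-4\varepsilon_jM_jh_j^p.$$

*Proof.* By (6.1), the gradients of the $v_{\mathsf g}$ have essentially disjoint supports. Thus the part of $F$ coming from levels at least $j$ is $t_j$-Lipschitz. This proves the first claim for $p=1$.

For general $p$, let $x,y\in X$, and let $j$ be the first level whose contribution differs at the two points. Every point of $X$ either lies in a small ball of level $j$ or lies outside all domains of that level. Hence $|x-y|\ge(1-\varepsilon_j)h_j$, and

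$$|F(x)-F(y)|\le t_j|x-y|\le|x-y|^p.$$

On $\mathsf g$, the coarser terms of $F$ are constant, and all remaining terms except $t_jv_{\mathsf g}$ vanish. So $\langle F,\nu_{\mathsf g,a}\rangle=t_j\langle v_{\mathsf g},\nu_{\mathsf g,a}\rangle$. Passing to $\tilde\nu_{\mathsf g,a}$ moves mass at most $4M_j$ by distance at most $\varepsilon_jh_j$. $\square$

### 6.3 The two experiments

In Case I, put $Q=Q_0$ and $w_j=1$. Under hypothesis $b$, each copy in use independently draws a sequence from $\Pi_b$ and uses its first pattern. Define $P$ as in Lemma 6.1.

In Case II, put $Q=\mathrm{Leb}_{[0,1]}\otimes Q_0$, and write $\xi$ for the first coordinate. Set

$$\delta:=B_K^{-4}K^{-1/2},$$

and let $w_j$ be the power of two in $[h_j/\delta,2h_j/\delta)$. By (6.1), $T_jw_j\le w_{j-1}\le1$ for the levels in use.

Divide $[0,1]$ into level-$j$ *periods* of length $T_jw_j$. Each period contains $\Theta_j$ *active intervals* of length $w_j$. They are preceded, separated and followed by intervals of lengths $\Delta_uw_j$, for $0\le u\le\Theta_j$.

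Under hypothesis $b$, each pair of a copy and a period of the same level independently draws a sequence from $\Pi_b$. The copy carries $a^u$ on the $u$th active interval, and no signal between active intervals. Lemma 6.1 defines a law $P_\xi$ on each fiber. Put $P(d\xi,dx)=d\xi\,P_\xi(dx)$.

In both cases the amplitudes are

$$\alpha_j:=\frac1{5B_j\sqrt{NS_jw_j}}\le N^{-1/3}.$$

**Lemma 6.3** (From mean costs to risk). *In either case, suppose that for some $\Sigma>0$,*

$$\mathbb E_1W_p^p(P,Q)-\mathbb E_0W_p^p(P,Q)\ge\frac{\Sigma}{2B_K},\qquad W_p^p(P,Q)\le6B_K\Sigma\quad\text{always}.$$

*Then $\mathfrak M^\to_{N,p}(Q)\gtrsim_pB_K^{-2}\Sigma^{1/p}$.*

*Proof.* First observe a Poisson process of intensity $2NP$. Change the independent sequences from $\Pi_0$ to $\Pi_1$ one at a time, conditioning on all the others.

Different bits of one sequence change the intensity on disjoint sets. They are therefore observed through independent channels. The intensity is always at least $NQ$. For Poisson processes, $\mathrm{KL}\le\int(\lambda_1-\lambda_0)^2/\lambda_0$, so each channel has divergence at most $48N\alpha_j^2S_jw_j$. By Pinsker's inequality, its two output laws are within $1/B_j$.

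There are at most $N$ sequences. By Proposition 2.5(e), the two Poisson mixtures are within $Ne^{-K^2/4}$. The process supplies $N$ independent observations from $P$ except with probability $e^{-cN}$. Thus the two $N$-sample mixtures are within $1/N$.

Clip an estimator to $[0,W_*]$, where $W_*^p=6B_K\Sigma$. If its maximal risk is $\mathcal R$, comparing the expectations of its $p$th power gives

$$\frac\Sigma{2B_K}\le2pW_*^{p-1}\mathcal R+\frac{W_*^p}N.$$

The last term is at most $\Sigma/(4B_K)$ for large $N$, and the claim follows. $\square$

## 7 Supports with a critical dyadic profile

This section proves Theorem 2.2, using Case I. A fixed dilation and translation place $X$ in the unit cube and change only constants.

### 7.1 Covering numbers and the upper bound

Let $h_j\le r<h_{j-1}$. The cardinalities $|X_i|$ grow at least geometrically. By Proposition 2.5(a),

$$\sum_{i<j}|X_i|\lesssim G_{j-1}R_{j-1}^{2p}\lesssim\sigma_j^2r^{-2p}.$$

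For $X_j$ there are three ranges.

- If $r\le R_jh_j$, covering each copy requires at most $G_j(R_jh_j/r)^{2p}=\sigma_j^2r^{-2p}$ balls in total.
- If $R_jh_j\le r\le q_jR_jh_j$, covering each array of copies requires $O(G_j(R_jh_j/r)^d)$ balls in total. This is $O(\sigma_j^2r^{-2p})$ because $d>2p$.
- For larger $r$, a bounded number of balls per site of level $j-1$ suffices.

The rest of $X$ lies within $h_j$ of $X_j$. Hence $\mathcal N(X,2r)\lesssim\sigma_j^2r^{-2p}$, which proves the covering bound in the theorem.

Since $\log(1/r)\le CjB_j$, we also obtain

$$\mathcal N(X,2^{-i})\le2^{2pi}\,i^{2\gamma-2+o(1)}.$$

Theorem 2.1(i) gives $\mathfrak M_{N,p}(X)^p\le N^{-1/2}(\log N)^{\gamma+o(1)}$.

### 7.2 The lower bound

Put

$$\Sigma:=\sum_{K/2<j\le K}G_jM_j\alpha_jh_j^p.$$

Lemma 6.1 and (2.1) give $W_p^p(P,Q)\le6B_K\Sigma$ under both hypotheses. Under hypothesis $0$, Proposition 2.5(b) gives

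$$W_p^p(P,Q)\le\sum_{\mathsf g}\alpha_jh_j^p\big(A_j+2|a|+4\varepsilon_jM_j\big).\tag{7.1}$$

Under hypothesis $1$, apply Lemma 6.2 with $v_{\mathsf g}=\mathcal E_{\mathsf g}f^1$, where $f^1$ comes from Proposition 2.5(c). Since $W_p^p(P,Q)\ge\langle F,P-Q\rangle$,

$$W_p^p(P,Q)\ge\sum_{\mathsf g}\alpha_jh_j^p\Big((1-\varepsilon_j)^p(A_j+2|a|+g_j)-4\varepsilon_jM_j\Big).\tag{7.2}$$

Here $A_j+2|a|+g_j\le5B_jM_j$, by (2.1).

Take expectations and use Proposition 2.5(d). Each copy contributes a difference of at least

$$\alpha_jh_j^p\big(g_j-C_p\varepsilon_jB_jM_j\big)\ge\alpha_jh_j^p\frac{M_j}{2B_K}.\tag{7.3}$$

Thus Lemma 6.3 applies. Finally, $S_jh_j^{2p}\ge\sigma_j^2/B_j$, so

$$\Sigma\gtrsim B_K^{-2}N^{-1/2}\sum_{K/2<j\le K}j^{\gamma-1}=N^{-1/2}(\log N)^{\gamma-o(1)}.$$

This proves Theorem 2.2. $\square$

## 8 The cylinder over a rectifiable curve

This section proves Theorem 2.3, using Case II.

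### 8.1 The curve

Each $Z_j$ is a connected lattice graph with at most $16R_j^2$ vertices. The copies in an array can be joined to one another, and to their parent site, with additional length $O(R_jh_j)$ per copy. Hence $X_1\cup\dots\cup X_m$ lies on a connected polygonal graph of length at most

$$C\sum_jG_jR_j^2h_j=C\sum_j\sigma_j<\infty,$$

uniformly in $m$.

Traverse each of these graphs by a curve of at most twice its length, at constant speed. By Arzelà–Ascoli, a subsequence converges to a Lipschitz curve whose image $\Gamma$ contains $X$. Theorem 2.1(ii) gives the upper bound in Theorem 2.3.

### 8.2 A stopped test function

Fix a realization under hypothesis $1$. For each copy $\mathsf g$, define $v_{\mathsf g}(\xi,\cdot)$ as follows. It equals $\mathcal E_{\mathsf g}f^u$ on the $u$th active interval of a period, and it vanishes at the ends of the period. In between, it is linear in $\xi$.

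For every $\xi$, this function is adapted to $\mathsf g$. By (6.2) and Proposition 2.5(c),

$$|\partial_\xi v_{\mathsf g}|\le h_j/w_j\le\delta.$$

Put

$$D_j(\xi,x):=\sum_{\mathsf g\text{ of level }j}\partial_\xi v_{\mathsf g}(\xi,x),\qquad Y_j:=\sum_{K/2<i\le j}D_i.$$

The domains of one level are disjoint, so $|D_j|\le\delta$. For fixed $x$, the function $D_j$ is constant on dyadic intervals of length $w_j$. It has mean zero on each period, and hence on each dyadic interval of length $w_{j-1}$. Thus $Y_j(\cdot,x)$ is a martingale on $[0,1]$.

With $\zeta:=B_K^{-2}$, Doob's inequality gives

$$\mathrm{Leb}\Big\{\xi:\max_j|Y_j(\xi,x)|>\zeta\Big\}\le\frac{K\delta^2}{\zeta^2}=B_K^{-4}.\tag{8.1}$$

Consider a copy and a period of level $j$. On the product of the period and the domain, every $Y_i$ with $i<j$ is constant. *Retain* the pair if all these constants are at most $\zeta$ in absolute value. Otherwise replace $v_{\mathsf g}$ by $0$ on that period. By (8.1), each copy loses at most a fraction $B_K^{-4}$ of its periods.

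Let $F$ be the sum of the retained functions. It is continuous in $\xi$, because each summand vanishes at the ends of its periods. Its $\xi$-derivative is the martingale stopped on first leaving $[-\zeta,\zeta]$. Therefore $|\partial_\xi F|\le\zeta+\delta\le2\zeta$.

Each fiber $F(\xi,\cdot)$ is $1$-Lipschitz by Lemma 6.2. It follows that

$$\mathrm{Lip}(F)\le\sqrt{1+4\zeta^2}\le1+2B_K^{-4}.\tag{8.2}$$

### 8.3 The lower bound

Put

$$\Sigma:=\sum_{K/2<j\le K}\frac{\Theta_j}{T_j}\,G_jM_j\alpha_jh_j.$$

Transport within each fiber gives $W_1(P,Q)\le\int_0^1W_1(P_\xi,Q_0)\,d\xi$. Hence $W_1(P,Q)\le6B_K\Sigma$ always. Under hypothesis $0$, it also gives (7.1), with each term integrated over its active intervals.

Under hypothesis $1$, test $P-Q$ against $F/(1+2B_K^{-4})$, which is $1$-Lipschitz by (8.2). Apply Lemma 6.2 on each fiber. Before normalization, a retained pair contributes at least the term in (7.2), per unit of active length. A discarded pair contributes at least $-4\varepsilon_jM_j\alpha_jh_j$.

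The main term in (7.2) is at most $5B_jM_j\alpha_jh_j$. Discarding and normalizing therefore cause an average loss of at most $CB_K^{-4}B_jM_j\alpha_jh_j$, per copy and unit of active length. Since $B_K^{-4}\le\varepsilon_j$, this loss is absorbed in (7.3). Using Proposition 2.5(d) again, we obtain

$$\mathbb E_1W_1(P,Q)-\mathbb E_0W_1(P,Q)\ge\frac\Sigma{2B_K}.$$

It remains to bound $\Sigma$. We have $\Theta_j/T_j\ge1/B_j$, $S_jh_j\ge\sigma_j/B_j$ and $h_j/w_j\ge\delta/2$. Thus

$$\Sigma\gtrsim\frac1{B_K^2\sqrt N}\sum_{K/2<j\le K}\sqrt{S_jh_j\cdot\frac{h_j}{w_j}}\gtrsim\frac{K^{-1/4}}{B_K^5\sqrt N}\sum_{K/2<j\le K}\sqrt{\sigma_j}\gtrsim\frac{K^{1/4}}{B_K^5\sqrt N\,\log K}.$$

Lemma 6.3 gives $\mathfrak M^\to_{N,1}(Q)\ge N^{-1/2}(\log N)^{1/4-o(1)}$. This proves Theorem 2.3. $\square$

## Conclusion

Over Euclidean supports with covering numbers $O(r^{-2p})$, in ambient dimension $d>2p$, the worst logarithmic exponent for estimating $W_p$ is exactly $1/p$. This is the exponent of the plug-in bound. For $W_1$, a positive power of the logarithm can remain necessary on a Lipschitz image of the square, even with one marginal known.

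Two questions are not settled here. For Lipschitz images of the square, the worst exponent lies between $1/4$ and $1/2$, and we have not determined it. For the flat square with Euclidean cost, we prove no lower bound beyond $N^{-1/2}$. The wires of Section 4 must pass over one another, and this requires additional ambient dimensions.
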